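# Fourier Attention Retrieves Optimally under Unknown Noise Scales, and Boundedly Many Dot-Product Heads with Tame Keys Need Dimension $3^D-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** FourierFormer replaces the dot product in attention by a product of sinc kernels, on the grounds that this kernel needs no covariance matrix. We turn that claim into a separation theorem. A query must find a noisy copy of itself among $N$ random keys in $\mathbb R^D$. The correlation structure of the noise is fixed, but its $D$ scales are unknown and may differ by powers of $N$. For fixed $D\ge2$ and $N\to\infty$, one Fourier head with identity projections succeeds down to the information-theoretic threshold. A bounded number of dot-product heads can do the same if and only if their head dimension is at least $3^D-1$. The lower bound assumes that keys are encoded token by token by a *tame* network of fixed size, such as a gated ReLU network with layer normalization and arbitrary weights. It places no restriction on the query network or the temperature. In explicit ranges of smaller head dimensions we determine the required number of heads up to constants. Near the threshold, Gaussian kernels with freely chosen covariance matrices need order $(\log N/\log\log N)^{D-1}$ heads to replace the one Fourier head.

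## 1 Introduction

Attention [1] lets a token fetch information from the tokens whose keys resemble its query. With normalized keys, the dot product measures resemblance through an isotropic Gaussian kernel, and so treats all features as equally reliable. Nguyen, Pham, Nguyen, Nguyen, Osher and Ho [2], building on [3], proposed a product of sinc kernels instead. They argued that it spares the choice of a covariance matrix, and they reported higher accuracy and less redundant heads.

The theorems in [2] are convergence rates for kernel estimators. For the nonnegative kernels used in practice, these rates are no better than those of the Gaussian kernel. This leaves open whether Fourier attention can handle an unknown covariance in a way that dot-product attention cannot. Comparing the two kernels directly does not settle the matter, because a transformer can first pass its keys through a network and can then use several wide heads. We answer the question, with these options allowed, when the unknown part of the covariance is its diagonal scaling.

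### 1.1 Fourier and Dot-Product Attention

Given a query $q\in\mathbb R^D$, keys $k_1,\dots,k_N\in\mathbb R^D$ and values $v_1,\dots,v_N$, a head computes weights $w_j\ge0$ with sum one and returns the weighted average of the values.

**Fourier head.** For a scalar $R>0$ and a fixed even integer $l\ge2$,
$$
w_j\propto\kappa_R(q-k_j),\qquad \kappa_R(z)=\prod_{d=1}^D\Big(\frac{\sin Rz_d}{Rz_d}\Big)^{l}.\tag{1}
$$
The main experiments in [2] use $l=4$.

**Dot-product head of dimension $r$.** For a query vector $u\in\mathbb R^r$ and a key network $\Psi$ with parameters $\theta$,
$$
w_j\propto\exp\langle u,\Psi(\theta,k_j)\rangle.\tag{2}
$$
The temperature is absorbed into $u$.

### 1.2 Contribution

We study retrieval when the noise scale of each feature is unknown. Our three results are for fixed $D\ge2$ and large $N$.

1. One Fourier head of dimension $D$ attains the information-theoretic threshold of this task, for every sufficiently large $R$ (Theorem 1).
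2. For boundedly many dot-product heads with tame, tokenwise key networks, the head dimension needed to attain this threshold is exactly $3^D-1$ (Corollary 1). The obstruction persists when the heads are applied adaptively across layers, provided their outputs are bounded and slightly noisy (Corollary 2).
3. Below that dimension, and for the same key networks, we prove a trade-off between the dimension and the number of heads. It is tight in explicit ranges of dimensions, and also for Gaussian kernels with arbitrary covariance matrices (Theorems 2 and 3).

**Organization.** Section 2 defines the task and the competing models. Section 3 states the results, Section 4 discusses earlier work, and Section 5 lists limitations. The proofs are in the Appendix.

**Notation.** We write $[D]=\{1,\dots,D\}$ and $\mathbf 1=(1,\dots,1)$. For $a,z\in\mathbb R^D$, the vector $e^{-a}z$ has entries $e^{-a_d}z_d$. For a multi-index $\alpha$, we put $z^\alpha=\prod_dz_d^{\alpha_d}$ and $|\alpha|=\sum_d\alpha_d$. Lebesgue measure is denoted by $\mathrm{vol}$.

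## 2 A Retrieval Model with Unknown Noise Scales

Fix a continuous density $p$ on $\mathbb R^D$ such that $p$ and all its marginal densities are bounded. Any finite mixture of nondegenerate Gaussians qualifies. Fix also a random vector $\xi\in\mathbb R^D$ with a bounded density. The coordinates may be dependent in both distributions.

**Definition 1 (Retrieval task).** Let $N\ge3$ and $1\le\lambda\le N$, where $\lambda$ may depend on $N$. Put
$$
L=\log(N\lambda),\qquad \Delta=\Big\{a\in[0,\infty)^D:\ \sum_da_d=L\Big\}.
$$
Independently draw $q\sim p$, the noise $\xi$, a uniform index $J\in[N]$ and a uniform point $a\in\Delta$. The *target* key is
$$
k_J=q+e^{-a}\xi .
$$
The other keys, called *distractors*, are independent draws from $p$. The values $v_j$ are i.i.d. and independent of everything else. A head *retrieves* if $w_J\to1$ in probability as $N\to\infty$.

If $\xi$ has covariance $\Sigma_0$, the noise has covariance $\mathrm{diag}(e^{-a})\,\Sigma_0\,\mathrm{diag}(e^{-a})$. For every $a$ it occupies a volume of order $1/(N\lambda)$. Thus $\lambda$ is the slack of the problem, and a smaller $\lambda$ makes retrieval harder. What the head does not know is how the precision is divided among the features.

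**Definition 2 (Tame key network).** A map $\Psi:\Theta\times\mathbb R^D\to\mathbb R^r$, with $\Theta$ a subset of a Euclidean space, is *tame* if its restriction to $\Theta\times\mathcal B$ is globally subanalytic for every compact cube $\mathcal B$. This means that its graph has a first-order definition in terms of real arithmetic, order, and real-analytic functions restricted to compact cubes [4].

Every fixed architecture built from linear layers, ReLU, maxima, products, quotients and square roots is tame, with no bound on its weights. This includes gating and layer normalization. Analytic activations such as GELU, SiLU, $\tanh$ and $\sin$ may also be used, provided their inputs are bounded on each $\Theta\times\mathcal B$.

**The competing heads.** We fix a tame $\Psi$ and consider $H$ heads of the form (2), with weights $w_{h,j}$.

- The parameters of head $h$ may depend on $N$, $\lambda$ and the distributions above. They may also depend measurably on the token's own value, so that key $j$ is encoded as $\Psi(\theta_h(v_j),k_j)$.
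- The query vector $u_h$ may be any measurable function of $q$, of the $N-1$ distractors and their values, and of independent randomness.

We call such heads *admissible*. An ordinary head computes $u_h$ from $q$ alone. The extra information will let us treat several layers.

## 3 Separating Fourier Attention from Dot-Product Attention

### 3.1 One Fourier Head Is Optimal

**Theorem 1.**

(a) *Suppose $\lambda/(\log N)^{D-1}\to\infty$. Then the Fourier head (1) retrieves. The convergence holds conditionally on $a$, uniformly over $a\in\Delta$ and $R\ge N^2$.*

(b) *Suppose $\lambda/(\log N)^{D-1}\to0$. Then every estimator $\hat J$ computed from the query, keys and values has $\mathbb P(\hat J=J)\to0$.*

The proof is in Appendix A.1. The head in part (a) uses no knowledge of $a$, $\lambda$, $p$ or the law of $\xi$. A Gaussian head that is told $a$ retrieves as soon as $\lambda\to\infty$ (Appendix A.3). Ignorance of the scales therefore raises the required slack to $(\log N)^{D-1}$ for every method, and Fourier attention loses nothing further.

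### 3.2 The Cost for Dot-Product Attention

Our main result is the following lower bound.

**Theorem 2.** *Let $2\le B\le D$ be an integer, and let $\Psi$ be a tame key network of dimension*
$$
r\le3^{\lceil D/(B-1)\rceil}-2 .
$$
*For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $\Psi$, $p$ and the law of $\xi$, such that any $H$ admissible heads satisfy*
$$
\mathbb P\Big(\max_{h\le H}w_{h,J}\ge\eta\Big)\le\varepsilon+CH\Big(\frac{\log(\lambda\eta^{-1}\log N)}{\log N}\Big)^{B-1}\qquad\text{for all }0<\eta\le\tfrac12.\tag{3}
$$
*If $\Psi$ is the vector of monomials of degree one and two, then (3) holds with $B=D$, without the condition on $r$.*

The last sentence covers the Gaussian scores $-(q-k)^\top\Sigma_h^{-1}(q-k)$, even when the matrices $\Sigma_h$ depend on the query. The next theorem gives matching constructions.

**Theorem 3.** *The following hold with polynomial key networks and with query vectors computed from $q$ alone.*

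(a) *If $\lambda/(\log N)^{D-1}\to\infty$, one dot-product head of dimension $3^D-1$ retrieves.*

(b) *Let $2\le B\le D$ and $\lambda\ge(\log N)^{2D}$. There are $O\big((\log N/\log\lambda)^{B-1}\big)$ heads of dimension at most $B(3^{\lceil D/B\rceil}-1)$ for which $\max_hw_{h,J}\to1$ in probability. When $B=D$, these are Gaussian heads.*

The two theorems are proved in Appendices A.2 and A.3. Together they give the exact threshold.

**Corollary 1.**

(a) *Suppose $\lambda/(\log N)^{D-1}\to\infty$ and $\lambda=N^{o(1)}$. If $r\ge3^D-1$, one admissible head with a suitable tame key network retrieves. If $r\le3^D-2$, then for every tame key network and every fixed number of admissible heads, $\max_hw_{h,J}\to0$ in probability.*

(b) *Suppose $\lambda\ge(\log N)^{2D}$, $2\le B\le D$, and*
$$
B\big(3^{\lceil D/B\rceil}-1\big)\le r\le3^{\lceil D/(B-1)\rceil}-2 .
$$
*To achieve $\mathbb P(\max_hw_{h,J}\ge\frac12)\ge\frac12$ for large $N$, order $(\log N/\log\lambda)^{B-1}$ admissible heads are necessary for every tame key network and sufficient for a polynomial one. For Gaussian heads, the corresponding order is $(\log N/\log\lambda)^{D-1}$.*

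For example, when $D=16$ the threshold dimension is $43{,}046{,}720$.

**Where $3^D$ comes from.** A head that handles a constant fraction of the scale vectors $a$ must favor a region resembling the hyperbolic cross $\{k:\prod_d|k_d-q_d|\le e^{-L}\}$. We show that, on some slightly larger box, its score minus a threshold must then be dominated by a single monomial $(k-q)^\alpha$ involving every coordinate. All exponents must be even, since otherwise too many distractors would score highly. As $q$ moves, the translates of this monomial span a space of dimension $\prod_d(\alpha_d+1)\ge3^D$. The key network, together with the constants, supplies only $r+1$ dimensions.

**Remark 1 (Other normalizations).** The proof of Theorem 2 uses only that the weights sum to one and are nondecreasing in the score. It therefore applies to sparsemax. It also applies to any kernel that is a nonincreasing function of $\|u-\Psi(\theta,k)\|_2$, at the price of one more dimension for $\|\Psi\|_2^2$. In the other direction, the proof of Theorem 1(a) works for the kernel $\prod_d(1+R^2z_d^2)^{-1}$. The advantage of Fourier attention here comes from its coordinatewise product of polynomial tails, and does not need the oscillation.

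### 3.3 Several Layers over the Same Keys

Let the values be uniform signs. A *reader* applies $H$ dot-product heads in sequence. It computes $u_h$ from $q,o_1,\dots,o_{h-1}$ by any measurable rule and receives
$$
o_h=\sum_jw_{h,j}\,\chi_h(k_j,v_j)+\tau\zeta_h .
$$
Here $\chi_h$ is any measurable map into a Euclidean unit ball, the $\zeta_h$ are independent standard Gaussian vectors, and $0<\tau\le1$ models finite precision. Finally the reader guesses $v_J$ from $q,o_1,\dots,o_H$. This describes a network of any depth that cross-attends to a memory encoded token by token.

**Corollary 2.** *Let $\Psi$ and $B$ be as in Theorem 2, and suppose*
$$
H\Big(\frac{\log(\lambda H\tau^{-1}\log N)}{\log N}\Big)^{B-1}\to0 .
$$
*Then the accuracy of every reader tends to $1/2$. In particular, this holds when $r\le3^D-2$, $H$ is fixed and $\lambda/\tau=N^{o(1)}$.*

By contrast, under the hypothesis of Theorem 1(a), the sign of the output of one Fourier head has accuracy tending to one. This remains true after adding noise of any size $\tau\to0$.

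## 4 Related Work

**Head dimension and number of heads.** Bhojanapalli et al. [5] identified the head dimension as a rank bottleneck, and Sanford, Hsu and Telgarsky [6] proved size lower bounds by communication complexity. The closest work in spirit is that of Amsel, Yehudai and Bruna [7]. They show that one full-rank head solves a nearest-neighbor task that requires very many low-rank heads. Their obstruction concerns ranks below the input dimension, whereas ours extends to $3^D-2$ and permits nonlinear keys. Opazo [8] proves exponential feature-rank bounds for nonnegative linear kernel attention, a different restriction from a bound on the rank of softmax scores. Thresholds for softmax attention on random keys are studied in [9, 10].

**Dimension bounds for retrieval.** Weller et al. [11] study the dimension limits of embedding-based retrieval. Agarwal et al. [12] use sign-rank to separate single-vector from multi-vector retrieval exponentially. Their lower bound permits arbitrary embeddings, but asks one score to order all relevant and irrelevant documents correctly. Ours requires tame keys. In return it holds on average, covers many adaptive heads, and gives an exact threshold.

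**Sources of the ideas.** Theorem 1 is a universal decoding statement in the spirit of Feder and Lapidoth [13]. It reflects the classical fact that mixing a scale family over a log-uniform scale produces the profile $1/|z|$. Theorem 3 linearizes products of squared differences, as is done in sign-rank upper bounds [14, 15]. In Theorem 2, counting translates of a monomial is a form of the partial derivative method of Nisan and Wigderson [16]. Dominant monomials and initial forms come from tropical geometry [17]. Lemma 2 combines the classical Frobenius–Pólya factorization of a differential operator with the subanalytic preparation theorem [18].

## 5 Concluding Remarks

When feature scales are unknown, one Fourier head attains the optimal retrieval threshold. Boundedly many dot-product heads with tame keys attain it exactly when their dimension reaches $3^D-1$. This gives a precise sense in which the kernel of [2] removes a covariance choice and saves heads.

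The results have three limitations. First, they are asymptotic in $N$, with constants that depend on $D$ and the architecture, so they do not account for the empirical gains in [2]. Second, the adaptation is to scales along known axes, and does not cover noise correlations that degenerate with $N$. Third, the lower bound does not cover keys that attend to one another, key networks that grow with $N$, or analytic activations with unbounded inputs. Whether an exponential lower bound holds for arbitrary measurable key maps remains open.

## Appendix A: Proofs

Note that $\log N\le L\le2\log N$. Given $\varepsilon>0$, choose $\delta\in(0,\frac12)$ and a compact set $\mathcal K$ with two properties. First, $p\ge\delta$ within sup-distance $\delta$ of $\mathcal K$. Second, the event
$$
\mathcal G=\big\{q\in\mathcal K,\ \ a_d\ge\delta L\ \text{ and }\ \delta\le|\xi_d|\le1/\delta\ \text{ for all }d\big\}
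$$
has probability at least $1-\varepsilon$. The choice does not depend on $N$, because $a/L$ is uniform on the standard simplex. Put
$$
Q=[\delta L/2,\,2L]^D,\qquad Z=[-1/\delta,\,1/\delta]^D,\qquad\rho=e^{-\delta L/2}/\delta .
$$
For $b\in Q$ and $z\in Z$ we have $\|e^{-b}z\|_\infty\le\rho$, and $\rho\le\delta$ for large $N$.

Positive constants $c,C$ may change from line to line. Neither they nor the meaning of "large $N$" depend on $\lambda,\eta,H,R$ or the network parameters.

### A.1 Proof of Theorem 1

For $S\subseteq[D]$, write $\Pi_S(k)=\prod_{d\in S}|q_d-k_d|$. The following lemma is proved in Appendix A.5.

**Lemma 1.** *Let $S_1,\dots,S_B$ be a partition of $[D]$ into nonempty sets, and let $t_1,\dots,t_B\in[0,L]$. For every $q$,*
$$
\mathbb E_{k\sim p}\prod_{i=1}^B\min\big\{1,(e^{t_i}\Pi_{S_i}(k))^{-2}\big\}\le CL^{D-B}e^{-\sum_it_i}.
$$

**Part (a).** Fix $a\in\Delta$. Since $R\ge N^2\ge e^L$, we have $Re^{-a_d}\ge1$ for all $d$. For any frequency $\omega\ge1$, the set $\{|y|\le1/\delta:|\sin\omega y|<\delta'\}$ has length at most $C\delta'/\delta$. As $\xi$ has a bounded density, we can choose $\delta'>0$, independent of $a$, $R$ and $N$, such that with probability at least $1-2\varepsilon$,
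$$
|\xi_d|\le1/\delta\quad\text{and}\quad|\sin(Re^{-a_d}\xi_d)|\ge\delta'\qquad\text{for all }d .
$$
On this event $\kappa_R(q-k_J)\ge(\delta\delta')^{lD}(R^De^{-L})^{-l}$. Every distractor satisfies $\kappa_R(q-k_j)\le(R^D\Pi_{[D]}(k_j))^{-l}$. Hence
$$
\frac{1-w_J}{w_J}\le C\sum_{j\ne J}\big(e^L\Pi_{[D]}(k_j)\big)^{-l}.
$$
Let $X=\sum_{j\ne J}\min\{1,(e^L\Pi_{[D]}(k_j))^{-2}\}$. Lemma 1 with $B=1$ gives $\mathbb EX\le CL^{D-1}/\lambda\to0$. When $X<1$, no term of $X$ is truncated, and the sum in the last display is at most $X$. Since $\varepsilon$ was arbitrary, part (a) follows.

**Part (b).** Condition on $q\in\mathcal K$, and consider the density of $k_J$ restricted to the event $\mathcal G$. Given $a$, the density of $k_J$ is at most $Ce^L$.

On $\mathcal G$, a point $k_J=q+y$ can arise only if $\delta\le e^{a_d}|y_d|\le1/\delta$ for all $d$. This confines $a$ to a cube of side $2\log(1/\delta)$, which has probability at most $CL^{1-D}$. For large $N$, such a point also has $p(k_J)\ge\delta$. The restricted density is therefore at most $CN\lambda L^{1-D}p(\cdot)$.

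Let $\mathbb P_0$ be the law under which the query and all $N$ keys are independent draws from $p$. Then
$$
\mathbb P(\hat J=J)\le\varepsilon+\frac1N\sum_{j=1}^NCN\lambda L^{1-D}\,\mathbb P_0(\hat J=j)=\varepsilon+C\lambda L^{1-D}.
$$
This proves part (b). ∎

### A.2 Proof of Theorem 2

We use two standard inequalities.

**Small values of polynomials [19].** Fix a cube, a number of variables and a degree bound. Every polynomial $P$ within these bounds whose largest coefficient has modulus one satisfies
$$
\mathrm{vol}\{z\text{ in the cube}:|P(z)|\le s\}\le Cs^c\qquad(s>0).\tag{4}
$$

**Relative Vapnik–Chervonenkis bound [20, Theorem 5.1].** Take $N-1$ i.i.d. points and a class of sets of fixed VC dimension. With probability at least $1-1/N$, simultaneously for all $m$, every set in the class that contains at most $m$ of the points has probability at most $C(m+\log N)/N$.

#### A.2.1 Three lemmas

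Let $V_\theta$ be the span of the constant function and the $r$ coordinates of $\Psi(\theta,\cdot)$, so that $\dim V_\theta\le r+1$. Fix an integer $n$ with $(n+1)\delta/2\ge2rD+2$, and let $\mathcal M=\{\alpha\in\mathbb Z_{\ge0}^D:|\alpha|\le n\}$. For a function $g$ that is $C^n$ near $x$, define
$$
c_\alpha=\frac{\partial^\alpha g(x)}{\alpha!},\qquad\ell_\alpha(b)=\log|c_\alpha|-\langle\alpha,b\rangle,\qquad M(b)=\max_{\alpha\in\mathcal M}\ell_\alpha(b),
$$
with $\log0=-\infty$. Thus $e^{\ell_\alpha(b)}$ is the size of the Taylor term $\alpha$ on a box with sides $e^{-b_d}$.

**Lemma 2 (Uniform Taylor approximation).** *For large $N$ and every $\theta$, there is a set $\mathcal K_\theta\subseteq\mathcal K$ with $\mathrm{vol}(\mathcal K\setminus\mathcal K_\theta)\le CL^{-D}$ and the following property. For $x\in\mathcal K_\theta$, every $g\in V_\theta$ is $C^{n+1}$ near $x$, and for all $b\in Q$ and $z\in Z$,*
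$$
\Big|g(x+e^{-b}z)-\sum_{\alpha\in\mathcal M}c_\alpha e^{-\langle\alpha,b\rangle}z^\alpha\Big|\le e^{M(b)-L}.
$$

Call $\alpha$ *$T$-dominant at $b$* if $c_\alpha\ne0$ and $\ell_\alpha(b)\ge\ell_\beta(b)+T$ for all other $\beta\in\mathcal M$. In that case, for $T\le L$, Lemma 2 gives
$$
g(x+e^{-b}z)=c_\alpha e^{-\langle\alpha,b\rangle}\big(z^\alpha+O(e^{-T})\big)\qquad(z\in Z).\tag{5}
$$

**Lemma 3 (Dimension count).** *Fix $\theta$, $b\in Q$ and $1\le T\le L$. Consider the points $x\in\mathcal K_\theta$ at which some $g\in V_\theta$ has a $T$-dominant exponent $\alpha$ at $b$ with $\prod_d(\alpha_d+1)>r+1$. These points form a set of volume at most $Ce^{-c_1T}$, for a constant $c_1>0$.*

**Lemma 4 (An exponent with large support).** *Let $A\subset\mathbb Z_{\ge0}^D$ be finite. Suppose that $\mathrm{span}(A-A)$ has dimension $m$ and contains $\mathbf 1$. Then there are $\alpha\in A$ with at least $D/m$ nonzero entries and $\omega\in\mathbb R^D$ such that*
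$$
\langle\omega,\mathbf 1\rangle\ge1\qquad\text{and}\qquad\langle\omega,\alpha-\beta\rangle\ge1\quad\text{for all }\beta\in A\setminus\{\alpha\}.
$$

The lemmas are proved in Appendices A.6–A.8.

#### A.2.2 Choice of constants

Assign a vector $\omega_A$ to every nonempty $A\subseteq\mathcal M$.

- If $\mathbf 1\in\mathrm{span}(A-A)$, take $\omega_A$ and an exponent $\alpha_A$ from Lemma 4.
- Otherwise, take $\omega_A$ orthogonal to $A-A$ with $\langle\omega_A,\mathbf 1\rangle=1$.

There are finitely many sets $A$. So one constant $\Gamma\ge1$ bounds all $\|\omega_A\|_\infty$ and all $|\langle\omega_A,\alpha-\beta\rangle|$ with $\alpha,\beta\in\mathcal M$. Put
$$
G=\log(\lambda L/\eta),\qquad T=\max\{D+2,\,2D/c_1\}\cdot G,\qquad T_i=(6\Gamma)^iT .
$$

By a union bound, it suffices to prove for a single head that
$$
\mathbb P(\mathcal G,\ w_J\ge\eta)\le C(G/L)^{B-1}.\tag{6}
$$
We may assume that $N$ is large and that $G/L$ is below a small constant, since otherwise (6) holds after enlarging $C$. In particular we may assume
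$$
3\Gamma\,T_{|\mathcal M|}+1\le\delta L/2\qquad\text{and}\qquad\lceil1/\eta\rceil\le N-1.\tag{7}
$$

#### A.2.3 Reduction to the sign of one function

Let $s_0$ be the $\lceil1/\eta\rceil$-th largest score among the distractors. Write $\theta=\theta_h(v_J)$ and
$$
g(k)=\langle u,\Psi(\theta,k)\rangle-s_0\ \in V_\theta .
$$
If $w_J\ge\eta$, then at most $1/\eta-1$ distractors score at least as high as the target. Hence $w_J\ge\eta$ implies $g(k_J)>0$.

The sets $\{(k,v):\langle u,\Psi(\theta_h(v),k)\rangle>s\}$, indexed by $(u,s)$, have VC dimension at most $r+1$. The one with $s=s_0$ contains at most $1/\eta$ distractor tokens. So, except with probability $1/N$, its measure is at most $C(1/\eta+\log N)/N$.

The value $v_J$ is independent of $(u,s_0)$. By Markov's inequality over $v_J$, except with probability $CL^{-D}$ in total,
$$
\int_{\{g>0\}}p\le\frac{CL^{D+1}}{\eta N}=\frac{CL^{D+1}\lambda}{\eta}\,e^{-L}\le e^{T-L}.\tag{8}
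$$

Next discard the event that $q\in\mathcal K\setminus\mathcal K_\theta$. Discard also the event that $q$ lies in the set of Lemma 3 for some $b\in Q\cap\mathbb Z^D$. Since $q$ is independent of $\theta$ and $p$ is bounded, these events have total probability at most $CL^{-D}+CL^De^{-c_1T}\le CL^{-D}$.

Now condition on $q\in\mathcal K$, the distractor tokens, $u$ and $v_J$, outside the discarded events and with (8) holding. The function $g$ is then fixed, while $(a,\xi)$ keeps its original law. Expand $g$ at $x=q$. If all $c_\alpha$ vanish, Lemma 2 gives $g(k_J)=0$ on $\mathcal G$, so assume that they do not.

A change of variables in (8), using $p\ge\delta$ near $\mathcal K$, gives
$$
\mathrm{vol}\{z\in Z:g(q+e^{-b}z)>0\}\le Ce^{-T}\qquad\text{whenever }b\in Q\text{ and }\sum_db_d\le L-2T.\tag{9}
$$

#### A.2.4 The leading Taylor terms

Fix $a\in\Delta$ with $\min_da_d\ge\delta L$. Call $M(a)-\ell_\alpha(a)$ the *deficit* of $\alpha$. One of the $|\mathcal M|+1$ intervals $(T_i,T_{i+1}]$, $0\le i\le|\mathcal M|$, contains no deficit. Let $S=T_i$ for the first such interval, and let $A=A(a)$ be the set of exponents with deficit at most $S$. All other exponents have deficit greater than $6\Gamma S$. Put
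$$
m=\dim\mathrm{span}(A-A),\qquad b=a-3S\,\omega_A .
$$
By (7), both $b$ and its coordinatewise floor $\lfloor b\rfloor$ lie in $Q$. Their coordinate sums are at most $L-3T$, so (9) applies to both. There are three cases.

**Case 1: $m\ge B$.** We bound the probability of such $a$. For a given set $A$, the point $a$ satisfies $|\ell_\alpha(a)-\ell_\beta(a)|\le T_{|\mathcal M|}\le CG$ for all $\alpha,\beta\in A$. The linear parts $\beta-\alpha$ of these constraints have rank at least $B-1$ on $\mathbf 1^\perp$. They therefore confine $a$ to a subset of $\Delta$ of $(D-1)$-dimensional volume at most $CG^{B-1}L^{D-B}$.

The simplex $\Delta$ has volume $cL^{D-1}$, and there are boundedly many sets $A$. So Case 1 has probability at most $C(G/L)^{B-1}$.

**Case 2: $m\le B-1$ and $\mathbf 1\in\mathrm{span}(A-A)$.** We show that this case cannot occur. Let $\alpha=\alpha_A$. For every $\beta$,
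$$
\ell_\alpha(b)-\ell_\beta(b)=\ell_\alpha(a)-\ell_\beta(a)+3S\langle\omega_A,\alpha-\beta\rangle .
$$
For $\beta\in A\setminus\{\alpha\}$, this is at least $-S+3S=2S$. For $\beta\notin A$, it is at least $(6\Gamma-1)S-3\Gamma S\ge2S$. Rounding $b$ down changes it by at most $n$. So for large $N$, the exponent $\alpha$ is $T$-dominant at $\lfloor b\rfloor$.

Suppose some $\alpha_d$ were odd. Then $\mathrm{sign}(c_\alpha)z^\alpha\ge2^{-n}$ on some cube of side $\frac12$ inside $[-1,1]^D$. By (5), $g(q+e^{-\lfloor b\rfloor}z)$ would be positive on that cube, contradicting (9). Hence every $\alpha_d$ is even.

By Lemma 4, at least $\lceil D/(B-1)\rceil$ entries of $\alpha$ are nonzero. Therefore
$$
\prod_d(\alpha_d+1)\ge3^{\lceil D/(B-1)\rceil}>r+1 .
$$
This places $q$ in a set that we discarded.

For the last sentence of the theorem, take $B=D$. Then $\alpha$ has at least two nonzero even entries, so $|\alpha|\ge4$. This is impossible because $c_\alpha\ne0$ and $g$ is quadratic.

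**Case 3: $m\le B-1$ and $\mathbf 1\notin\mathrm{span}(A-A)$.** Moving from $a$ to $b$ adds the same amount to $\ell_\alpha$ for all $\alpha\in A$. The other exponents keep a deficit of at least $3\Gamma S\ge T$. Define
$$
P(z)=\sum_{\alpha\in A}c_\alpha e^{-\langle\alpha,a\rangle-M(a)}z^\alpha ,
$$
whose largest coefficient has modulus one. By Lemma 2, both $e^{-M(a)}g(q+e^{-a}z)$ and $e^{-M(b)}g(q+e^{-b}z)$ equal $P(z)+O(e^{-T})$ on $Z$. Consequently, within $Z$,
$$
\{g(q+e^{-a}z)>0\}\subseteq\{g(q+e^{-b}z)>0\}\cup\{|P(z)|\le Ce^{-T}\}.
$$
By (9) and (4), the right side has volume at most $Ce^{-c_2T}$, where $c_2>0$ depends only on $n$ and $D$. Lemma 3 stays true when $c_1$ is decreased, so we may have chosen $c_1\le c_2$ at the outset. As $\xi$ has a bounded density, the probability that $\xi\in Z$ and $g(k_J)>0$ is then at most $CL^{-D}$.

Adding the three cases and the discarded events gives $C(G/L)^{B-1}+CL^{-D}$. This proves (6), and with it the theorem. ∎

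### A.3 Proof of Theorem 3

Partition $[D]$ into $B$ nonempty blocks $S_i$ of size at most $\lceil D/B\rceil$. For $t\in[0,L]^B$, use the score
$$
f_t(q,k)=-\sum_{i=1}^Be^{2t_i}\prod_{d\in S_i}(q_d-k_d)^2 .
$$
As a polynomial in $k$, it has $\sum_i(3^{|S_i|}-1)$ nonconstant monomials, which we take as the key features. The constant term cancels in the softmax.

Suppose $t_i\le\sum_{d\in S_i}a_d$ for all $i$. The target's score is then at least $-\sum_i\prod_{d\in S_i}\xi_d^2$, a finite random variable whose law does not depend on $N$. Since $e^{-y^2}\le\min\{1,y^{-2}\}$, Lemma 1 gives
$$
\mathbb E\sum_{j\ne J}e^{f_t(q,k_j)}\le CNL^{D-B}e^{-\sum_it_i}.\tag{10}
$$
So $w_J\to1$ in probability whenever the right side of (10) tends to zero.

For part (a), take $B=1$ and $t_1=L$. The right side of (10) is $CL^{D-1}/\lambda\to0$.

For part (b), put $s=(\log\lambda)/(2B)$. Use one head for each $t\in(s\mathbb Z_{\ge0})^B$ with $L-Bs<\sum_it_i\le L$. There are at most $B(1+L/s)^{B-1}$ such vectors. Rounding the block sums of any $a\in\Delta$ down to multiples of $s$ produces one of them. For that head, the right side of (10) is at most $CL^{D-B}\lambda^{-1/2}\to0$. ∎

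Taking $B=D$ and $t=a$ makes the right side of (10) equal to $C/\lambda$. This justifies the statement about known scales that follows Theorem 1.

### A.4 Proofs of the Corollaries

**Corollary 1.** Sufficiency is Theorem 3, after padding the key features with zeros. For necessity in part (a), apply Theorem 2 with $B=2$ and fixed $\eta$, and let $N\to\infty$ and then $\varepsilon\to0$. For necessity in part (b), take $\varepsilon=\frac14$ and $\eta=\frac12$, and note that $\log(2\lambda\log N)\le C\log\lambda$. ∎

**Corollary 2.** Run the reader twice, once on the true context and once with the target deleted. The second run is independent of $v_J$, so its accuracy is $\frac12$. Its query vectors are admissible.

Put $\eta=\tau/(2H\log N)$. By Theorem 2 and the hypothesis, with probability $1-o(1)$ none of these query vectors would give the target a weight of $\eta$ or more.

Suppose the two runs agree before step $h$. They then use the same $u_h$. If the target's weight is below $\eta$, the two conditional means of $o_h$ differ by at most $2\eta$. The two Gaussian laws of $o_h$ are then within total variation distance $\eta/\tau$. Coupling the runs maximally at each step makes them identical except with probability $o(1)+H\eta/\tau=o(1)$. ∎

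### A.5 Proof of Lemma 1

Let $Y_d=\max\{0,-\log|q_d-k_d|\}$. Let $\pi$ be the measure on $[0,\infty)$ consisting of a unit atom at zero plus the density $e^{-y}$. Because all marginals of $p$ are bounded, the law of $(Y_1,\dots,Y_D)$ is at most $C\pi^{\otimes D}$. Also $\Pi_S(k)\ge\exp(-\sum_{d\in S}Y_d)$.

The $m$-fold convolution of $\pi$ consists of a unit atom at zero and a density bounded by $C(1+y)^{m-1}e^{-y}$. A block of size $m$ with parameter $t$ therefore contributes at most
$$
e^{-2t}+C\int_0^\infty\min\{1,e^{2(y-t)}\}(1+y)^{m-1}e^{-y}\,dy\le C(1+t)^{m-1}e^{-t}.
$$
Multiplying over the blocks proves the lemma. ∎

### A.6 Proof of Lemma 2

Take a cube $\mathcal B$ containing the unit neighborhood of $\mathcal K$, and set $\Psi=0$ outside $\Theta\times\mathcal B$. Below, *definable* means globally subanalytic. We use the following published facts [4].

- First-order constructions preserve definability. This includes partial derivatives, which we set to zero where they do not exist.
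- For each finite $m$, a definable function is $C^m$ outside a closed null set. The boundary of a definable set is null.
- In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals. In a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals between boundedly many points.

We also use the preparation theorem [18]. For a definable function $W(y,x)$ with $x\in\mathbb R$, the domain is covered by finitely many definable sets, on each of which
$$
W(y,x)=w(y)\,|x-\zeta(y)|^{\nu}\,U(y,x),\qquad x\ne\zeta(y),\qquad\tfrac12\le U\le2 .
$$
Here $w,\zeta,U$ are definable and $\nu$ is a rational constant.

**Step 1: Logarithmic derivatives are rarely large.** We claim that every definable family $W_\theta$ satisfies
$$
\mathrm{vol}\{x\in\mathcal B:|\partial_dW_\theta(x)|>t\,|W_\theta(x)|\}\le C/t\tag{11}
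$$
uniformly in $\theta$ and $t\ge1$.

Apply the preparation theorem in the variable $x_d$. Each line in direction $d$ splits into boundedly many points and intervals. On each interval, either $W_\theta\equiv0$ or
$$
\frac{\partial_dW_\theta}{W_\theta}=\frac{\nu}{x_d-\zeta}+\frac{\partial_dU}{U},
$$
with $U$ monotone. The first term exceeds $t/2$ in modulus on a set of length at most $4|\nu|/t$. The second has $L^1$ norm at most $\log4$, so it exceeds $t/2$ in modulus on a set of length at most $C/t$. Fubini's theorem gives (11).

**Step 2: Differential equations for $V_\theta$.** Let $f_0=1$, and let $f_1,\dots,f_r$ be the coordinates of $\Psi(\theta,\cdot)$. Fix $d$. Starting from the identity operator $\mathcal L_0$, define for $i=0,\dots,r$
$$
W_i=\mathcal L_if_i,\qquad\gamma_i=\partial_dW_i/W_i,\qquad\mathcal L_{i+1}=(\partial_d-\gamma_i)\mathcal L_i ,
$$
with $\gamma_i=0$ where $W_i=0$. These functions are definable jointly in $(\theta,x)$. Carry out the construction for every $d$.

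Put $m=n+r+2$ and $t=L^D$. Call $x\in\mathcal B$ *regular* if two conditions hold for all $d$ and $i$:

1. On some neighborhood of $x$, the functions $f_i$ and $W_i$ are $C^m$, and $W_i$ is either identically zero or nowhere zero.
2. $|\partial^\beta W_i(x)|\le t^{|\beta|}|W_i(x)|$ for all $|\beta|\le m$.

The first condition fails only on a null set. Applying (11) to the $W_i$ and their derivatives shows that the second fails on volume at most $C/t$.

Near a regular point, $\mathcal L_{i+1}f_i=0$ for each $i$. Hence $\mathcal L_{r+1}$ annihilates all of $V_\theta$. The derivatives of $\gamma_i$ are either zero or fixed polynomials in the ratios $\partial^\beta W_i/W_i$. So at regular points, every $g\in V_\theta$ satisfies
$$
\partial_d^{\,r+1}g=\sum_{j=0}^rE_{d,j}\,\partial_d^{\,j}g\qquad(d\in[D]).\tag{12}
$$
The coefficients $E_{d,j}$ do not depend on $g$, and their derivatives of order at most $n+1$ are bounded by $L^C$.

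**Step 3: Most small cubes are regular.** Let $\mathcal K_\theta$ be the set of $x\in\mathcal K$ for which every point of $x+[-\rho,\rho]^D$ is regular. Thicken the irregular set by $\rho$ in one coordinate direction at a time. At each stage the set belongs to a fixed definable family, with parameters $\theta,t,\rho$. It therefore meets each axis-parallel line in boundedly many points and intervals, and each stage adds volume at most $C\rho$. Thus
$$
\mathrm{vol}(\mathcal K\setminus\mathcal K_\theta)\le C/t+C\rho\le CL^{-D}.
$$

**Step 4: The remainder.** Fix $x\in\mathcal K_\theta$ and $g\in V_\theta$. Let $F(y)$ be the vector of derivatives $\partial^\alpha g(y)$ with $\alpha\in\{0,\dots,r\}^D$. These exponents lie in $\mathcal M$, because $n\ge rD$.

If $\beta_d>r$, differentiating (12) expresses $\partial^\beta g$ through derivatives of lower total order. By induction on $|\beta|$,
$$
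|\partial^\beta g(y)|\le L^C\|F(y)\|\qquad\text{for }|\beta|\le n+1,\ \ \|y-x\|_\infty\le\rho .
$$
In particular $\|\nabla F\|\le L^C\|F\|$ on this cube. Since $\rho L^C\to0$, Grönwall's inequality gives $\|F(y)\|\le2\|F(x)\|$ there. The Taylor remainder of order $n$ is therefore at most
$$
L^C\rho^{n+1}\|F(x)\|\le L^{C}e^{-(2rD+2)L}\|F(x)\| .
$$
On the other hand, $\langle\alpha,b\rangle\le2rDL$ for $\alpha\in\{0,\dots,r\}^D$ and $b\in Q$. Hence $e^{M(b)}\ge c\,e^{-2rDL}\|F(x)\|$. The remainder is thus at most $L^Ce^{M(b)-2L}$, which is at most $e^{M(b)-L}$ for large $N$. ∎

### A.7 Proof of Lemma 3

Since $\mathcal M$ is finite, we may fix $\alpha$, with $m=\prod_d(\alpha_d+1)>r+1$. Let $z_1,\dots,z_m\in[0,1]^D$ be a fixed product grid with $\alpha_d+1$ points in direction $d$.

The translates of $z^\alpha$ span the polynomials of degree at most $\alpha_d$ in each variable $z_d$. Evaluation on the grid is an isomorphism from this space to $\mathbb R^m$. Therefore
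$$
P_\alpha(y_1,\dots,y_m)=\det\big[(z_i-y_j)^\alpha\big]_{i,j\le m}
$$
is a nonzero polynomial in $y_1,\dots,y_m\in\mathbb R^D$.

Tile $\mathbb R^D$ by boxes $x_0+e^{-b}[0,1]^D$. In one tile, let $Y\subseteq[0,1]^D$ be the set of $y$ for which $x_0+e^{-b}y$ is a point of the kind described in the lemma, with exponent $\alpha$. This set is measurable, because apart from membership in $\mathcal K$ it is definable. By (5), each $y\in Y$ has a function $g_y\in V_\theta$ with
$$
g_y(x_0+e^{-b}z)=(z-y)^\alpha+O(e^{-T})\qquad(z\in[0,1]^D).
$$
Any $m$ functions in $V_\theta$ are linearly dependent. So for $y_1,\dots,y_m\in Y$, the matrix $[g_{y_j}(x_0+e^{-b}z_i)]$ is singular. It follows that $|P_\alpha|\le Ce^{-T}$ on $Y^m$, and (4) gives $\mathrm{vol}(Y)^m\le Ce^{-cT}$.

The points in question thus fill at most a fraction $Ce^{-cT/m}$ of each tile. The tiles that meet $\mathcal K$ have bounded total volume, which proves the lemma. ∎

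### A.8 Proof of Lemma 4

Take $y_0$ in the relative interior of the polytope $\mathrm{conv}\,A$. The ray $y_0+t\mathbf 1$ lies in the affine hull of $A$, so it meets the relative boundary at a point $y=y_0+t\mathbf 1$ with $t>0$. Every coordinate of $y$ is positive.

Choose a linear functional $\omega_0$ that is maximized over $\mathrm{conv}\,A$ at $y$ and is not constant on $\mathrm{conv}\,A$. It is strictly smaller at $y_0$, so $\langle\omega_0,\mathbf 1\rangle>0$.

The maximizers of $\omega_0$ form a face of dimension at most $m-1$. By Carathéodory's theorem, $y$ is a convex combination of at most $m$ vertices of this face. Their supports cover $[D]$, so one of them, say $\alpha\in A$, has at least $D/m$ nonzero entries.

Let $\omega_1$ be a functional whose only maximizer in $A$ is the vertex $\alpha$. For small $s>0$, the functional $\omega_0+s\omega_1$ has the same unique maximizer and is positive on $\mathbf 1$. A sufficiently large multiple of it is the required $\omega$. ∎
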